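\documentclass[preprint,titlepage,nobibnotes,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Prefix Sums via Unequal Blocks:\\ The Optimal Trade-off Between Depth and Deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prefix circuit with $n$ inputs, $S$ binary gates and depth $D$ has deficiency $S+D-(2n-2)$. For every fixed fan-out per level, and for unbounded fan-out, we determine up to an additive constant the minimum depth attainable with any given deficiency. The circuits must work for every associative operator, and identity gates count towards depth but not size. Sergeev settled the case of deficiency zero, where fan-out three allows depth about $1.652\log n$. Below this barrier, we show that for any fixed fan-out $k\geq3$ the least deficiency at depth $\log n+r$ is $\Theta(n2^{-\beta_k r}\sqrt r)$, except within a constant of the two ends of the range. Here $\beta_3\approx1.534$ and $\beta_\infty\approx2.271$, whereas the Ladner--Fischer circuits have exponent $1$ and unbounded fan-out. For fixed finite fan-out we also attain the optimal zero-deficiency depth, up to an additive constant, with circuits whose connections can each be computed in $O(\log n)$ arithmetic operations.
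\end{abstract}

\maketitle

\section{Introduction}

Let $\circ$ be an associative binary operator. The prefix sums of $x_1,\ldots,x_n$ are
\begin{align*}
 y_j=x_1\circ x_2\circ\cdots\circ x_j,\qquad 1\leq j\leq n.
\end{align*}
They produce the carries in a binary adder and are a basic primitive of parallel algorithms. A circuit that computes them is judged by its \emph{size} $S$, its \emph{depth} $D$, and its \emph{fan-out}. Snir \cite{snir} proved that the \emph{deficiency}
\begin{align*}
 S+D-(2n-2)
\end{align*}
is never negative; see also Fich \cite{fich}.

Circuits of deficiency zero are now well understood. Zhu, Cheng, and Graham \cite{zcg} found their minimum depth, about $1.44\log n$, when the fan-out is unbounded. Sheeran and Parberry \cite{sp} gave a construction for each bound $k$ on the fan-out. Sobczyk and Zouzias \cite{sz} used a Kronecker decomposition of the triangular all-ones matrix to obtain deficiency zero, fan-out three, and depth $1.893\log n+O(1)$. Their family is also uniform: a connection can be checked in $O(\log n)$ steps. Shortly afterwards, Sergeev \cite{sergeev25} proved that the minimum depth at deficiency zero and fan-out $k$ is $\log_{\alpha_k}n\pm O(1)$, where $\alpha_k$ is the positive root of
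\begin{align}
 x^k=2+x+x^2+\cdots+x^{k-2}.
 \label{eq:alpha}
\end{align}
This is about $2\log n$ for $k=2$ and $1.652\log n$ for $k=3$. Unbounded fan-out corresponds to $\alpha_\infty=(1+\sqrt5)/2$.

Any further reduction of the depth must therefore be paid for with deficiency, and the question is how much. At depth $\log n+r$, the circuits of Ladner and Fischer \cite{lf} have size $2n+O(n2^{-r})$ and unbounded fan-out. Fich \cite{fich} and Sergeev \cite{sergeev13} sharpened the constants, and Sergeev found the exact size for $r=0$ when $n$ is a power of two. Bund, Lenzen, and Medina \cite{blm} combined minimum depth and linear size with constant fan-out. For fan-out two, the circuits of Han and Carlson \cite{hc} have size $2n+O(n2^{-r}\log n)$, and size $\Omega(n+n2^{-r}\log n)$ is necessary \cite{cs}. That lower bound says nothing about the deficiency once $r$ is much larger than $\log\log n$. Smallest circuits for particular $n$ and $D$ can be found by dynamic programming \cite{lin,rk}, but we know of no earlier result giving the order of the deficiency across this range of depths.

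\begin{table}[htb]
\centering
\caption{Prefix circuits. Coefficients are rounded, and additive constants in the depth are omitted. The last three rows hold in the range of Corollary~\ref{cor:deficiency}.}
\label{table:circuits}
\footnotesize
\setlength{\tabcolsep}{7pt}
\begin{tabular}{r r r l}
\hline
Depth & Fan-out & Deficiency & Reference\\
\hline\hline
$1.893\log n$ & $3$ & $0$ & Sobczyk--Zouzias \cite{sz}, uniform.\\
$1.652\log n$ & $3$ & $0$ & Sheeran--Parberry \cite{sp}, Sergeev \cite{sergeev25}.\\
$1.440\log n$ & $\infty$ & $0$ & Zhu--Cheng--Graham \cite{zcg}.\\
$\log n$ & $O(1)$ & $O(n)$ & Bund--Lenzen--Medina \cite{blm}.\\
$\log n+r$ & $2$ & $O(n2^{-r}\log n)$ & Han--Carlson \cite{hc}.\\
$\log n+r$ & $\infty$ & $O(n2^{-r}+\log n)$ & Ladner--Fischer \cite{lf}.\\
\hline
$1.652\log n$ & $3$ & $0$ & Theorem~\ref{thm:uniform}, uniform.\\
$\log n+r$ & $2$ & $\Theta(n2^{-r}(\log n-r))$ & Corollary~\ref{cor:deficiency}, optimal.\\
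$\log n+r$ & $3$ & $\Theta(n2^{-1.534r}\sqrt r)$ & Corollary~\ref{cor:deficiency}, optimal.\\
$\log n+r$ & $\infty$ & $\Theta(n2^{-2.271r}\sqrt r)$ & Corollary~\ref{cor:deficiency}, optimal.\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
We determine the whole trade-off. Fix $k\in\{2,3,\ldots\}\cup\{\infty\}$. Let $D_k(n,\delta)$ be the least depth of a prefix circuit with $n$ inputs, fan-out at most $k$, and deficiency at most $\delta$, in the model specified below. Our main result, Theorem~\ref{thm:main}, is
\begin{align}
 D_k(n,\delta)=\log m+\log_{\alpha_k}(n/m)\pm O(1).
 \label{eq:main}
\end{align}
Here $m$ is the largest real number in $[1,n]$ with $\psi(m)\leq\delta$, or $m=1$ if there is none, and $\psi$ is the increasing function
\begin{align}
 \psi(m)=\begin{cases} m\log(2m), & k=2,\\ m\sqrt{\log(2n/m)}, & 3\leq k\leq\infty.\end{cases}
 \label{eq:psi}
\end{align}
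Three consequences of our results are worth noting; see also Table~\ref{table:circuits}.
\begin{itemize}
\item Fan-out three is enough to beat the Ladner--Fischer trade-off. With deficiency $\sqrt n$, the optimal depth is about $1.326\log n$ for fan-out three and $1.220\log n$ for unbounded fan-out. The Ladner--Fischer bound gives $1.5\log n$.
\item Between the depths $\log n+O(1)$ and $\log_{\alpha_k}n-O(1)$, the least deficiency is determined up to a constant factor (Corollary~\ref{cor:deficiency}).
\item At $\delta=0$, Eq.~\eqref{eq:main} is the known bound of \cite{sergeev25,zcg}. What we add there is uniformity for finite $k$ (Theorem~\ref{thm:uniform}). Counting an arithmetic operation on $O(\log n)$-bit integers as one step, this lowers the coefficient $1.893$ of \cite{sz} to the optimal one while keeping deficiency zero, fan-out three, and $O(\log n)$-step connection tests.
\end{itemize}
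Our circuits are assembled from the blocks of \cite{zcg,sp,sergeev25}, and for $k=2$ they are essentially Han--Carlson circuits. The gain for $k\geq3$ comes from using many blocks of each height in a narrow range of heights. The lower bounds hold for all circuits in the model. The rigid structure of zero-deficiency circuits is not available for them, and we replace it by a weighting argument.

\paragraph{Notation.}
Logarithms without a base are binary. We write $\alpha=\alpha_k$, and implied constants depend only on $k$.

A circuit has levels $0,\ldots,D$. Level $0$ consists of the inputs and level $D$ of the outputs. A node on level $t\geq1$ is either a \emph{gate}, which applies $\circ$ to a left and a right predecessor on level $t-1$, or a \emph{repeater}, which copies one predecessor on level $t-1$. The size is the number of gates, and the fan-out is the largest out-degree. This is fan-out per level as in \cite{sz}, with the repeaters made explicit as in \cite{sergeev25}. In constructions, a value needed on a later level is carried there by repeaters.

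Circuits must be correct in every semigroup, and we delete nodes that lead to no output. Evaluation in the free semigroup shows that each node computes an interval $[i,j]:=x_i\circ\cdots\circ x_j$, and that there is at most one path from any input to any node. A node computing $[1,j]$ is a \emph{prefix node} with \emph{position} $j$. The \emph{operands} of a gate are the two gates or inputs found by going back through repeaters. Taking operands repeatedly gives a binary tree, the \emph{formula} of the gate. A gate with operands $[i,p]$ and $[p+1,j]$ \emph{splits at} $p$. For $j\geq2$, the \emph{output gate} $g_j$ is the gate from which the output $y_j$ takes its value. A circuit is in \emph{column form} if each level has $n$ nodes, the $j$-th of which computes an interval ending at $j$ and feeds the $j$-th node of the next level.

\section{Unequal blocks}

Let $\bm L_s$ be the $s\times s$ lower triangular all-ones matrix, and let $\bm L_s^-$ be its strictly lower part. If $s=s_p+\cdots+s_1$, then
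\begin{align}
 \bm L_s=(\bm L_{s_p}\oplus\cdots\oplus\bm L_{s_1})+\bm B\bm L_p^-\bm B^\top,\qquad \bm B=\bm 1_{s_p}\oplus\cdots\oplus\bm 1_{s_1},
 \label{eq:blocks}
\end{align}
where $\bm 1_s$ is the all-ones column vector. For equal parts this is the Kronecker identity of \cite{sz}. However, when the totals of the parts are added serially, the parts on the right are needed later, so they can be larger.

To keep track of the delays, take the alphabet $\Sigma=\{1,\ldots,k\}$, which consists of all positive integers if $k=\infty$. Give the letter $a$ the \emph{cost} $c_a=\min\{a,k-1\}$. Then
\begin{align}
 \sum_{a\in\Sigma}2^{-c_a}=1,\qquad \sum_{a\in\Sigma}\alpha^{-1-c_a}=1.
 \label{eq:kraft}
\end{align}
The second equation restates the definition of $\alpha$, and together the two give $\sqrt2\leq\alpha<2$. The cost $c(w)$ of a word $w$ is the sum of the costs of its letters. Let $N(h,R)$ be the number of words in $\Sigma^R$ of cost exactly $h$, and $W(h,R)$ the number of cost at most $h$. For $R\geq1$,
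\begin{align}
 W(h,R)=\sum_{a\in\Sigma}W(h-c_a,R-1).
 \label{eq:W}
\end{align}
This is the recurrence in \cite[Eq.~(4)]{sergeev25}, and the next lemma is the corresponding construction from \cite{sp,sergeev25}. We include the proof because we need its timing.

\begin{lemma}\label{lem:block}
Let $1\leq s\leq W(h,R)$. Suppose that $x_1,\ldots,x_s$ are given on level $0$ and a carry $z$ is given on a level $L\geq h$. With $2(s-1)$ gates and fan-out $k$, one can compute the total $x_1\circ\cdots\circ x_s$ on level $h$, and the values $z\circ x_1\circ\cdots\circ x_j$, $0\leq j<s$, on level $L+R$. We call this circuit an $(h,R)$-block.
\begin{proof}
If $R=0$, then $s=1$ and repeaters suffice. Otherwise, the terms in Eq.~\eqref{eq:W} are nonincreasing in $a$, so we can greedily write $s=s_1+\cdots+s_p$ with $p\leq k$ and $1\leq s_a\leq W(h-c_a,R-1)$. Cut the inputs into parts of these sizes, numbered from right to left. Use an $(h-c_a,R-1)$-block for part $a$.

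Add the totals from left to right with $p-1$ \emph{chain gates}, putting the gate that absorbs part $a<p$ on level $h-a+1$. This is possible because $c_a=a$ for $a<p$ and $c_p\geq p-1$. On level $L+1$, a repeater passes $z$ to part $p$. On the same level, $p-1$ \emph{carry gates} combine $z$ with the partial sums of the chain, which gives the carries of the other parts. The node $z$ has out-degree $p$, and each partial sum is used at most twice. The number of gates is $\sum_a2(s_a-1)+2(p-1)=2(s-1)$.
\end{proof}
\end{lemma}

The lower bound will use a smoothed version of $W(h,R)$, namely $\Phi_R(2^h)$, where
\begin{align*}
 \Phi_R(P)=\sum_{w\in\Sigma^R}\min\{1,P2^{-c(w)}\},\qquad P\geq0.
\end{align*}
We estimate both quantities along the line $h+R=E$.

\begin{lemma}\label{lem:count}
There is a constant $\eta>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every sufficiently large integer $E$ there is an interval of integers $H\subseteq\{1,\ldots,E\}$ on which $W(h,E-h)\geq1$, with $\sum_{h\in H}W(h,E-h)\geq\eta\alpha^E$. It has $|H|=O(\sqrt E)$, and $|H|=1$ if $k=2$.
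\item[(ii)] For all $E\geq0$, we have $\sum_{R=0}^E\Phi_R(2^{E-R})=O(\alpha^E)$.
\item[(iii)] If $k\geq3$ and $0\leq R\leq E$, then $\Phi_R(2^{E-R})=O(\alpha^E/\sqrt{E+1})$.
\end{enumerate}
\begin{proof}
Draw $R$ letters independently, choosing $a$ with probability $\alpha^{-1-c_a}$, and let $X_R$ be their total cost. Then
\begin{align*}
 N(h,R)=\alpha^{h+R}\Pr[X_R=h].
\end{align*}
For $k\geq3$, the cost of one letter takes both values $1$ and $2$, and it has finite mean $\mu$ and finite variance $\sigma^2>0$. Gnedenko's local limit theorem \cite[Ch.~VII]{petrov} then states that
\begin{align}
 \sigma\sqrt{2\pi R}\,\Pr[X_R=h]=e^{-(h-\mu R)^2/(2\sigma^2R)}+o(1)\qquad(R\to\infty),
 \label{eq:llt}
\end{align}
uniformly over integers $h$.

(i) For $k=2$, take $H=\{\lceil E/2\rceil\}$, where $W=2^{\lfloor E/2\rfloor}$. For $k\geq3$, take all integers within $\sqrt E$ of $\mu E/(1+\mu)$. For such $h$, the number $R=E-h$ is $\Theta(E)$ and $|h-\mu R|=O(\sqrt R)$. Eq.~\eqref{eq:llt} gives $W(h,R)\geq N(h,R)=\Omega(\alpha^E/\sqrt E)$.

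(ii) Grouping the words by cost gives
\begin{align}
 \Phi_R(2^{E-R})=\alpha^E\sum_{i\in\mathbb Z}\alpha^i\min\{1,2^{-i}\}\Pr[R+X_R=E+i].
 \label{eq:phi}
\end{align}
The coefficients $\alpha^i\min\{1,2^{-i}\}$ have a finite sum, since $1<\alpha<2$. The walk $R+X_R$ is strictly increasing in $R$, so $\sum_R\Pr[R+X_R=E+i]\leq1$ for each $i$.

(iii) If $R\geq E/24$, use Eq.~\eqref{eq:phi} and the bound $\Pr[X_R=h]=O(1/\sqrt{R+1})$ from Eq.~\eqref{eq:llt}. Otherwise, use $\min\{1,x\}\leq x^{1/4}$ and $\sum_a2^{-c_a/4}<8$ to get
$\Phi_R(2^{E-R})\leq2^{E/4}8^R\leq2^{3E/8}\leq\alpha^E2^{-E/8}$.
\end{proof}
\end{lemma}

\section{Constructing prefix circuits}

The zero-deficiency circuits of \cite{zcg,sp} absorb one block on each level into a running sum. We absorb $2^q$ blocks on each level. For this we need their prefix sums. Since the fan-out is bounded, we also need $2^q$ copies of the running sum.

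\paragraph{Combining the blocks of one height.}
We obtain the copies by duplicating gates in a Ladner--Fischer circuit, an idea of Bund, Lenzen, and Medina \cite{blm}. Here is a short proof in our model.

\begin{lemma}\label{lem:core}
For each $q\geq0$ there is a circuit with $2^q$ inputs and fan-out $k$ that computes their $2^q-1$ proper prefix sums and $2^q$ copies of their total. For $q=0$, its depth $Q$ and size $K$ are zero. For $q\geq1$, we have $Q=q+2$, with $K=O(2^q)$ if $k\geq3$ and $K=O(q2^q)$ if $k=2$.
\begin{proof}
Let $q\geq1$. It suffices to give a prefix circuit with these bounds on $2^{q+1}$ inputs. We then regard the last $2^q$ inputs as empty, delete the nodes with empty values, and turn gates with one empty operand into repeaters. For $k=2$, use the Kogge--Stone circuit \cite{ks}, which has fan-out two, depth $q+1$, and at most $2^{q+1}$ gates on each level, and add one level of repeaters.

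For $k\geq3$, start with the Ladner--Fischer circuit \cite{lf}. It is in column form, and has depth $q+1$ and size $S\leq4\cdot2^{q+1}$. Put $\nu(v)=1$ on the last level, and $\nu(v)=\lceil\frac13\sum_{v\to v'}\nu(v')\rceil$ on earlier levels. If each node $v$ is replaced by $\nu(v)$ copies, the edges can be distributed so that the fan-out is at most three. On the earlier levels,
\begin{align*}
 3(\nu(v)-1)\leq\sum_{v\to v'}(\nu(v')-1)+\operatorname{outdeg}(v)-1.
\end{align*}
Sum this over those levels. In-degrees are at most two, and in column form the terms $\operatorname{outdeg}(v)-1$ add up to $S$. Hence $\sum_v(\nu(v)-1)\leq S$, and the new size is at most $2S$.

It remains to supply the copies of the inputs. The paths of length $d$ from $x_i$ end at distinct nodes of level $d$. These lie in columns $i,\ldots,i+2^d-1$, so there are at most $2^d$ such paths. Iterating $\nu(v)\leq1+\frac13\sum_{v\to v'}\nu(v')$ gives $\nu(x_i)\leq\sum_{d\geq0}(2/3)^d=3$. One initial level of repeaters is therefore enough.
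\end{proof}
\end{lemma}

\paragraph{The circuit family.}
Fix $q\geq0$, an integer $E\geq1$, and an interval $H=\{h_0,\ldots,h_1\}\subseteq\{1,\ldots,E\}$. Divide the inputs, from left to right, into a \emph{head} of $h_0+1$ inputs, one \emph{group} for each $h\in H$ in increasing order, and a \emph{tail} of $E-h_1$ inputs. Group $h$ consists of $2^q$ nonempty $(h,E-h)$-blocks. Let $Z_h$ be the sum of all inputs before group $h$, and let $Z_{h_1+1}$ be the sum of all inputs before the tail. The circuit has three layers.
\begin{enumerate}
\item A serial circuit computes the prefix sums of the head, ending with $Z_{h_0}$ on level $h_0$. A binary tree of repeaters delivers $2^q$ copies of $Z_{h_0}$ on level $h_0+Q$. In group $h$, the block totals appear on level $h$. We apply Lemma~\ref{lem:core} to them, so its outputs are on level $h+Q$.
\item For each $h\in H$, every copy of $Z_h$ on level $h+Q$ feeds two nodes. One combines it with a copy of the total of group $h$, giving a copy of $Z_{h+1}$. The other produces the carry of one block of the group. For the first block this node is a repeater. For a later block it combines $Z_h$ with the sum of the earlier blocks of the group.
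\item Each block of group $h$ receives its carry on level $h+Q+1$ and delivers its outputs on level $E+Q+1$. One copy of $Z_{h_1+1}$ starts a serial circuit on the tail, which ends on that same level.
\end{enumerate}

\begin{theorem}\label{thm:construction}
Suppose that $W(h,E-h)\geq1$ for all $h\in H$, and that
\begin{align}
 2^q(E+2)\leq n\leq2^q\sum_{h\in H}W(h,E-h).
 \label{eq:range}
\end{align}
Then there is a prefix circuit with $n$ inputs, fan-out at most $k$, depth $E+Q+1$, and deficiency at most $Q+|H|K$. In particular, the deficiency is zero if $q=0$.
\begin{proof}
The head and tail hold $E+2-|H|$ inputs. By Eq.~\eqref{eq:range}, the number of remaining inputs lies between $2^q|H|$ and $2^q\sum_{h\in H}W(h,E-h)$, so admissible block sizes exist. Each block outputs the prefix sum just before it and those inside it, except the last. Together with the head and tail, this covers every $y_j$. Outside the circuits of Lemmas~\ref{lem:block} and~\ref{lem:core}, all out-degrees are at most two.

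The head and tail use $E+1-|H|$ gates. The blocks use $2(n-E-2+|H|)-2^{q+1}|H|$ gates. The circuits of Lemma~\ref{lem:core} and the second layer use $|H|(K+2^{q+1}-1)$ gates. The sum is $2n-E-3+|H|K$, and deleting unused gates can only reduce it. Adding the depth proves the claim.
\end{proof}
\end{theorem}

\paragraph{Uniformity at deficiency zero.}
With unequal blocks, locating an input requires values of $W$. Tabulating them would take order $\log^2n$ operations, but the table can be avoided.

\begin{theorem}\label{thm:uniform}
For each fixed finite $k\geq2$ there are zero-deficiency prefix circuits in column form, with fan-out at most $k$ and depth at most $\log_\alpha n+O(1)$, that have the following property. Given $n$, $j$, and $t$, the predecessors of node $j$ on level $t$ can be found with $O(\log n)$ arithmetic operations on $O(\log n)$-bit integers.
\begin{proof}
Take $q=0$ and $H=\{\lceil E/2\rceil,\ldots,E\}$, which is the set of all $h\leq E$ with $W(h,E-h)\geq1$. The sum $U_E=\sum_{h\in H}W(h,E-h)$ counts the words whose length plus cost is at most $E$. Thus $U_E=1+\sum_aU_{E-1-c_a}$, where terms with negative index are zero. By Lemma~\ref{lem:count}(i), the least $E\geq1$ with $U_E\geq n$ is at most $\log_\alpha n+O(1)$, and the recurrence finds it in $O(\log n)$ operations. Eq.~\eqref{eq:range} holds for all but finitely many $n$, and for the exceptions we use serial circuits. Choose all block sizes greedily.

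Place every gate, on its level, in the column where its interval ends, and fill the remaining places with repeaters. Each column $j\geq2$ then contains a sequence of chain gates followed by one prefix gate, and each of these has the previous value of the column as its right operand. A left operand is either a prefix sum, which is never overwritten, or the last non-prefix value of its column. The latter is overwritten only after all chain gates of its block. So every operand is available when needed. On any level, a value is the left operand of at most $k-1$ gates. This gives column form with fan-out at most $k$.

To list the gates in column $j$, find the block containing $j$ and follow the recursion of Lemma~\ref{lem:block} down to $j$. Each step determines the columns, levels, and left operands of its $O(k)$ gates. The gates outside the blocks are determined by the block sizes. The required values of $W$ lie along a walk in the $(h,R)$-plane that starts at $(E,0)$ and has $O(E)$ unit steps. It remains to perform one such step with $O(1)$ operations.

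For $k=2$ this is immediate, since $W(h,R)$ is $2^R$ for $h\geq R$ and zero otherwise. For $k\geq3$, we maintain $W(h,R)$, $2^R$, and the window of values $N(\ell,R)$ for $h-k<\ell\leq h$. These values are coefficients of $\Pi^R$, where $\Pi(\xi)=\sum_a\xi^{c_a}$. The identity $\Pi\cdot(\Pi^R)'=R\,\Pi'\Pi^R$ gives the classical recurrence \cite[Sec.~4.7]{knuth}
\begin{align*}
 \sum_a(\ell-c_a-Rc_a)N(\ell-c_a,R)=0.
\end{align*}
It can be solved for its term of highest index, unless that term is $N(R,R)=1$. It can be solved for its term of lowest index, unless that term is $N((k-1)R,R)=2^R$. Hence the window can be extended in either direction at constant cost per entry, which handles $h\to h\pm1$.

Multiplication by $\Pi$ gives the window for $R+1$. To pass to $R-1$, note that $\Pi$ has no repeated root. Indeed, $(1-\xi)\Pi(\xi)/\xi=1+\xi^{k-2}-2\xi^{k-1}$ has only nonnegative real critical points, and $\Pi(\xi)/\xi$ is positive at such points. So there are fixed rational polynomials $A,B$ with $A\Pi+B\Pi'=1$, and
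\begin{align*}
 \Pi^{R-1}=A\,\Pi^R+B\,(\Pi^R)'/R
\end{align*}
gives the window for $R-1$. Finally, by Eq.~\eqref{eq:W}, the difference $kW(h,R-1)-W(h,R)$ is a fixed linear combination of entries of the window for $R-1$. This updates $W$ in both directions. All numbers involved are $k^{O(E)}=n^{O(1)}$ in absolute value.
\end{proof}
\end{theorem}

\section{Lower bounds}

\paragraph{Fan-out at least three.}
We cut the prefix nodes of an arbitrary circuit into trees. We show that each tree produces at most about as many outputs as a block, and then count the trees of each kind.

\begin{theorem}\label{thm:lower}
Let $3\leq k\leq\infty$. A prefix circuit with $n\geq2$ inputs, fan-out at most $k$, depth $D$, and deficiency at most $\delta$ satisfies, for every integer $0\leq q\leq D$,
\begin{align*}
 n=O\left(\alpha^{D-q}\left(2^q+\frac{\delta}{\sqrt{D-q+1}}\right)\right).
\end{align*}
\begin{proof}
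\emph{Step 1: strips.}
Let $J_t$ be the largest position of a prefix node on levels $0,\ldots,t$, so that $J_0=1$ and $J_D=n$. For $t\geq1$, \emph{strip $t$} is the set of integers $j$ with $J_{t-1}<j<J_t$. At most $D+1$ positions lie in no strip.

If strip $t$ is nonempty, choose a gate on level $t$ that computes $[1,J_t]$, and let $F_t$ be the formula of its right operand. Its left operand has position at most $J_{t-1}$. Hence the leaves of $F_t$ include $x_{J_{t-1}+1},\ldots,x_{J_t}$, and for each $j$ in the strip exactly one gate $v_j$ of $F_t$ splits at $j$. Over all strips, the $v_j$ are at least $n-D-1$ distinct non-prefix gates. Call a gate \emph{extra} if it is neither one of the $v_j$ nor an output gate. The number of extra gates is at most
\begin{align*}
 S-(n-D-1)-(n-1)\leq\delta.
\end{align*}

Call a prefix gate \emph{irregular} if it or its right operand is extra, and \emph{regular} otherwise. A non-prefix gate computing $[i,j]$ can be the right operand of only one output gate, namely $g_j$. So there are at most $\delta$ irregular gates.

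A regular gate with position $j$ in strip $t$ is $g_j$, and \emph{its right operand belongs to $F_t$}. This is clear if the operand is $x_j$. Otherwise it is some $v_p$ with $p<j$, and it belongs to $F_{t'}$ for some $t'\leq t$. Its interval ends at $j>J_{t-1}$, which forces $t'=t$.

\emph{Step 2: a forest for each strip.}
Fix a nonempty strip $t$, and form a forest on all prefix nodes with position in this strip. The parent of a repeater is its predecessor. The parent of a regular gate is its left predecessor, provided that node's position lies in the strip. The remaining regular gates are called \emph{entry gates}. The roots are thus the irregular gates and the entry gates. All nodes of the forest lie on levels at least $t$, and each has at most $k$ children, all on the next level.

For $j$ in the strip, let $d_j\leq t-1$ be the depth of $v_j$ in $F_t$, the root having depth zero. Put $\omega_j=2^{t-1-d_j}$. A forest node $z$ with position $i$ has the following \emph{items}:
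\begin{itemize}
\item an item $j$ of weight $\omega_j$, whenever $g_j$ is a proper descendant of $z$ in the forest and $v_j$ is an ancestor of $x_{i+1}$ in $F_t$;
\item a \emph{unit item} of weight $1$, if the output node $y_i$ lies in the subtree of $z$.
\end{itemize}
Let $P(z)$ be their total weight. The ancestors of a leaf have distinct depths, so the weights of the first kind are distinct powers of two. When the items are listed in nonincreasing order of weight, each therefore weighs at least as much as all later ones together. Consequently,
\begin{align}
 \text{all but the $p$ heaviest items of $z$ weigh at most $2^{-p}P(z)$ in total.}
 \label{eq:halving}
\end{align}

Suppose that $z$ is not on level $D$. Assign each of its items to the child whose subtree contains the corresponding gate or output. Let $P_{z'}$ be the weight assigned to the child $z'$. We claim that
\begin{align}
 P(z')\leq P_{z'}.
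 \label{eq:child}
\end{align}
If $z'$ is a repeater, its items are exactly those assigned to it. Otherwise $z'=g_j$ is regular, and its right operand $[i+1,j]$ belongs to $F_t$. The interval of $v_j$ contains both $j$ and $j+1$, so $v_j$ is an ancestor of that operand, and hence of $x_{i+1}$. Thus $j$ is an item of $z$ assigned to $z'$.

Now let $j'$ be a non-unit item of $z'$. The distinct gates $v_j$ and $v_{j'}$ are both ancestors of $x_{j+1}$. If $v_{j'}$ lies above $v_j$, then $j'$ is another item of $z$ assigned to $z'$. If it lies below, then $\omega_{j'}<\omega_j$. The items of this second kind have distinct powers of two as weights, so together with the unit item of $z'$ they weigh at most $\omega_j$. This proves Eq.~\eqref{eq:child}.

\emph{Step 3: the outputs of one tree.}
We show that if $z$ is on level $L$ and $R\geq D-L$, then its subtree contains at most $\Phi_R(P(z))$ outputs. We use downward induction on $L$. For $L=D$, the node is an output, $P(z)=1$, and $\Phi_R(1)=1$ by Eq.~\eqref{eq:kraft}.

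Let $L<D$ and $P=P(z)$. For an integer $0\leq p\leq k$, put $\theta_p=\sum_{a>p}2^{-c_a}$. This equals $2^{-p}$ if $p<k$ and $0$ if $p=k$. We can remove at most $p$ children of $z$ so that the remaining ones are assigned total weight at most $\theta_pP$. For $p<k$ this follows from \eqref{eq:halving}, and for $p=k$ we remove all children. Given $\lambda>0$, let $p$ be the number of letters $a$ with $\lambda P2^{-c_a}\geq1$. Then
\begin{align*}
 \sum_{z'}\min\{1,\lambda P_{z'}\}\leq p+\lambda\theta_pP=\sum_{a\in\Sigma}\min\{1,\lambda P2^{-c_a}\}.
\end{align*}
Put $\lambda=2^{-c(w)}$ and sum over $w\in\Sigma^{R-1}$ to get $\sum_{z'}\Phi_{R-1}(P_{z'})\leq\Phi_R(P)$. Since $\Phi_{R-1}$ is nondecreasing, Eq.~\eqref{eq:child} completes the induction.

\emph{Step 4: counting the trees.}
Roots with $P(z)=0$ have no outputs in their trees, and we ignore them. Let $z$ be any other root, with position $i$. Its \emph{candidates} are its non-unit items, together with $i$ if $z=g_i$. There is at least one candidate, because a root with a unit item is $g_i$. For every candidate $j$, the gate $v_j$ is an ancestor of $x_{i+1}$. The \emph{key} of $z$ is the candidate $j$ with the least $d_j$. If this depth is $u$, then
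\begin{align*}
 P(z)\leq2\omega_j=2^{t-u}.
\end{align*}
Different roots have different keys, since the tree with key $j$ contains $g_j$. Let $\rho_{t,u}$ be the number of roots in strip $t$ whose key has depth $u$. As $F_t$ is a binary tree, $\rho_{t,u}\leq2^u$.

At most one of these $\rho_{t,u}$ roots is an entry gate. Indeed, the right operand of an entry gate $g_i$ belongs to $F_t$ and contains the leaf $x_{J_{t-1}+1}$. So $v_i$ is an ancestor of that fixed leaf. For the key $j$, the gate $v_j$ equals $v_i$ or lies above it, so it too is an ancestor of that leaf. There is at most one such ancestor of depth $u$.

Applying Step 3 to each root with $R=D-t$ gives
\begin{align*}
 n\leq D+1+\sum_{0\leq u<t\leq D}\rho_{t,u}\,\Phi_{D-t}(2^{t-u}).
\end{align*}
We use Lemma~\ref{lem:count} with $E=D-u$. By part (ii), the terms with $u\leq q$ contribute
\begin{align*}
 O\Big(\sum_{u\leq q}2^u\alpha^{D-u}\Big)=O(2^q\alpha^{D-q}).
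\end{align*}
Again by part (ii), the entry gates with $u>q$ contribute $O(\sum_{u>q}\alpha^{D-u})=O(\alpha^{D-q})$. The remaining roots are irregular, and there are at most $\delta$ of them over all strips. Since $\alpha^E/\sqrt{E+1}$ is nondecreasing in the integer $E$, part (iii) bounds the contribution of each by $O(\alpha^{D-q}/\sqrt{D-q+1})$. Finally, $D+1=O(\alpha^D)=O(2^q\alpha^{D-q})$.
\end{proof}
\end{theorem}

\paragraph{Fan-out two.}
Here a node on level $t$ depends on at most $2^t$ inputs and reaches at most $2^{D-t}$ outputs. It therefore lies on at most $2^D$ input--output paths. This standard observation gives lower bounds on the total size of the kind found in \cite{cs}. To bound the deficiency, we must show that many paths pass through many gates \emph{beyond} those counted in Snir's inequality.

\begin{theorem}\label{thm:lowertwo}
There is an absolute constant $M_0$ with the following property. If a prefix circuit has $n$ inputs, fan-out at most two, and depth $D$, and if $M=n^2/2^D\geq M_0$, then its deficiency $\delta$ is at least $\frac1{32}M\log M$.
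\begin{proof}
We may assume that $\delta\leq M\log M$. The formula of $g_n$ has $n-1$ gates, and at most $D$ of them are prefix gates. Call its non-prefix gates and the inputs $x_2,\ldots,x_n$ \emph{tree nodes}. Operands of tree nodes are tree nodes, and tree nodes on the same level have disjoint intervals. In this proof, a gate is \emph{extra} if it is neither a tree node nor an output gate. As before, there are at most $\delta$ extra gates, and at most $\delta$ prefix gates are extra or have an extra right operand.

Consider the paths from $x_i$ to $y_j$ with $n/2<i\leq j\leq n$. There are at least $n^2/8$ of them. Apart from repeaters, each passes first through tree nodes, then through zero or more extra non-prefix gates, and then through prefix gates. Let $\ell$ be the level of its last tree node. Call its first prefix gate the \emph{junction}, and let $t$ be the level of the junction. The path enters the junction from the right, and $t>\log n-1$ because the junction has position at least $i$. The formula of $g_j$ has at most one prefix gate on each level, so $j$ and $t$ determine the junction. We discard four classes of paths in turn.
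\begin{enumerate}
\item Paths with $\ell\geq D-\log n+7$. Given $i$ and $\ell$, the last tree node is determined, so each $\ell$ accounts for at most $n2^{D-\ell}$ paths. The total is at most $n^2/64$.
\item Paths whose junction is an output gate with a tree node as right operand. Fix $\ell<t$. The input determines the tree node and hence the junction, which allows at most $n2^{D-t}$ paths. The output determines the junction and hence the tree node, which allows at most $n2^\ell$ paths. With $b=D-t$, the total is at most
\begin{align*}
 n\sum_{\substack{\ell,b\geq0\\ \ell+b<D}}2^{\min\{\ell,b\}}\leq n\sum_{0\leq e<D/2}2(D-2e)2^e=O(n2^{D/2})=O(n^2/\sqrt M).
\end{align*}
\item Remaining paths with $t\geq\log n+\frac12\log M$. They have at most $\delta$ possible junctions, each on at most $n2^{D-t}\leq2^D/\sqrt M$ paths. The total is at most $n^2\log M/\sqrt M$.
\item Remaining paths with at most $\frac12\log M$ extra non-prefix gates. For each $j$ there are at most $\frac12\log M+2$ possible junctions. For each junction, the possible last tree nodes are disjoint and lie at depth at most $\frac12\log M$ in the formula of its right operand. So there are at most $\sqrt M$ of them. Each has at most $2^\ell\leq128n/M$ inputs. The total is $O(n^2\log M/\sqrt M)$.
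\end{enumerate}
For large enough $M_0$, at least $n^2/16$ paths remain. Each passes through more than $\frac12\log M$ extra gates, and each gate lies on at most $2^D$ paths. Hence $\delta2^D\geq\frac1{32}n^2\log M$.
\end{proof}
\end{theorem}

\section{The optimal trade-off}

It remains to choose the parameters of the construction and compare the bounds.

\begin{theorem}\label{thm:main}
Fix $k\in\{2,3,\ldots\}\cup\{\infty\}$, and let $\psi$ be given by Eq.~\eqref{eq:psi}. For $n\geq2$ and real $\delta\geq0$, let $m$ be the largest real number in $[1,n]$ with $\psi(m)\leq\delta$, or $m=1$ if there is none. Then
\begin{align*}
 \left|D_k(n,\delta)-\log m-\log_{\alpha_k}(n/m)\right|\leq C_k,
\end{align*}
where $C_k$ depends only on $k$.
\begin{proof}
\emph{Upper bound.}
Choose $E_0$ so that, for all $E\geq E_0$, Lemma~\ref{lem:count}(i) applies and $\eta\alpha^{E-1}\geq E+2$. If $n<E_0+2$, use a serial circuit. Otherwise, let $0<\varepsilon\leq1/(E_0+2)$ be a constant to be fixed below. Let $2^q$ be the largest power of two not exceeding $\max\{1,\varepsilon m\}$, so that $\varepsilon m/2<2^q\leq m$. Let $E$ be the least integer with $E\geq E_0$ and $\eta2^q\alpha^E\geq n$, and take $H$ from Lemma~\ref{lem:count}(i).

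The right inequality of Eq.~\eqref{eq:range} holds by the choice of $E$. The left one follows from the minimality of $E$ if $E>E_0$, and from the choice of $\varepsilon$ and $q$ if $E=E_0$. Theorem~\ref{thm:construction} gives a circuit of depth
\begin{align*}
 E+Q+1\leq q+\log_\alpha(n/2^q)+O(1)\leq\log m+\log_\alpha(n/m)+O(\log(2/\varepsilon)).
\end{align*}
If $q=0$, its deficiency is zero. If $q\geq1$, then $2^q\leq\varepsilon m$ and $m>1$, so $\psi(m)\leq\delta$. For $k=2$, the deficiency is $O(q2^q)=O(\varepsilon\psi(m))$. For $k\geq3$, we have $E=O(\log(2n/2^q))=O(\log(4/\varepsilon)\log(2n/m))$, and the deficiency is
\begin{align*}
 O(2^q\sqrt E)=O\big(\varepsilon\sqrt{\log(4/\varepsilon)}\,\psi(m)\big).
\end{align*}
The implied constants do not depend on $\varepsilon$. A sufficiently small $\varepsilon$, depending only on $k$, makes the deficiency at most $\delta$.

\emph{Lower bound.}
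Consider a circuit with fan-out at most $k$, depth $D$, and deficiency at most $\delta$. We always have $D\geq\log n$, which settles the case $m=n$. If $m<n$, then $\delta\leq\psi(m)$.

For $k\geq3$, apply Theorem~\ref{thm:lower} with $q=\lfloor\log m\rfloor$. Since $D-q+1\geq\log(2n/m)$, we obtain $n=O(m\alpha^{D-q})$, which is the required bound. For $k=2$, Theorem~\ref{thm:lowertwo} gives $M<M_0$ or $M\log M\leq32m\log(2m)$. In either case $M=O(m)$. Hence $D\geq2\log n-\log m-O(1)$, as required for $\alpha_2=\sqrt2$.
\end{proof}
\end{theorem}

\begin{corollary}\label{cor:deficiency}
Let $\beta_k=\log\alpha_k/(1-\log\alpha_k)$. Suppose that the integer $D=\log n+r$ satisfies
\begin{align*}
 \log n+C_k+1\leq D\leq\log_{\alpha_k}n-C_k-1.
\end{align*}
Then the least deficiency of a prefix circuit with $n$ inputs, fan-out at most $k$, and depth at most $D$ is $\Theta(n2^{-\beta_kr}\sqrt r)$ for $3\leq k\leq\infty$, and $\Theta(n2^{-r}(\log n-r))$ for $k=2$.
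\begin{proof}
We have $\log m+\log_\alpha(n/m)=\log n+\beta_k^{-1}\log(n/m)$, which equals $D$ at $m_*=n2^{-\beta_kr}$. Put $\lambda=2^{\beta_k(C_k+1)}$. By hypothesis, $1\leq m_*/\lambda$ and $\lambda m_*\leq n$. Theorem~\ref{thm:main} gives
\begin{align*}
 D_k(n,\psi(\lambda m_*))<D<D_k(n,\psi(m_*/\lambda)).
\end{align*}
So the least deficiency lies between $\psi(m_*/\lambda)$ and $\psi(\lambda m_*)$, both of which are $\Theta(\psi(m_*))$.
\end{proof}
\end{corollary}

\section{Conclusion}

For each fixed fan-out per level, and for unbounded fan-out, we have found the minimum depth of a prefix circuit at every deficiency, up to an additive constant. The zero-deficiency bounds of \cite{zcg,sergeev25} form one end of this trade-off, and the circuits of depth $\log n+O(1)$ form the other. In between, for fan-out at least three, the deficiency decays at a strictly larger exponential rate than in the Ladner--Fischer bound. We have not determined the constant factors in Corollary~\ref{cor:deficiency}. Our circuits of positive deficiency also duplicate gates, and we do not know whether the same bounds can be attained in column form for every fixed fan-out.

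\end{document}
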